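\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\X{\bm{x}}
\def\V{\bm{v}}
\def\Xl{\bm{x}^{\lambda}}
\def\Xs{\bm{x}^{*}}
\def\Xh{\hat{\bm{x}}}
\def\Xb{\bar{\bm{x}}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\FPH{\mbox{\texttt{FPH}}}
\def\PoS{\textsf{PoS}}
\def\ii{\mathrm{i}}

\title{Hotelling Games with Hyperplane Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hotelling game, $n$ servers choose locations in a market, and uniformly distributed clients go to the nearest one. Cohen and Peleg showed that on a segment, sufficiently frequent random faults create a pure Nash equilibrium for every $n$, and they asked about the plane. We study the game in every dimension $d\ge2$, where the faults form a Poisson process of hyperplanes that clients cannot cross. Let the market be a polytope circumscribed about a ball, such as a square, a triangle or a cube. We prove that for every $n$ and every sufficiently high fault rate the game has a strict pure equilibrium. As the rate grows, these equilibria approach, up to scale, the densest packings of $n$ equal balls in the market. Existence also holds for almost every convex polytope.

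It does not hold for every convex market. We construct a convex body in $\R^4$ in which two servers have no pure equilibrium at any sufficiently high rate. All results remain true if the faults are replaced by independent exponential service radii.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation.}
Hotelling's model of location competition~\cite{Hot} is well understood on a segment, where Eaton and Lipsey~\cite{EL} found the pure equilibria for every number of players. Its applications, however, are rarely one-dimensional: cities are planar, and products and political platforms have many attributes. In two dimensions the existence of an equilibrium is already a serious problem. Shaked~\cite{Sha} proved that three firms have no pure equilibrium in a planar market. Eaton and Lipsey conjectured that a disk has none for any $n\ge3$.

Cohen and Peleg~\cite{CP} found an unexpected source of stability. In their game, the segment is cut at the points of a Poisson process of rate $\lambda$, and each client buys from the nearest server it can reach. For $n\ge 3$, an equilibrium exists precisely when $\lambda$ reaches a threshold that is linear in $n$. Their paper ends by asking whether a game of this kind has an equilibrium in two dimensions, and suggests giving each server a random radius of influence.

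This question tests whether stabilization by faults is a general phenomenon. On a segment, a server interacts with two neighbors, and the first-order conditions leave one evenly spaced candidate for an equilibrium. In a square, every server interacts with all the others, and there is no explicit candidate. Indeed, the equilibria we find approach the densest packings of $n$ circles in a square, which are unknown for general $n$.

\paragraph{Contributions.}
We let the faults be a Poisson process of hyperplanes in $\R^d$, which for $d=1$ is the model of~\cite{CP}. We treat independent exponential radii at the same time.

Our main result concerns polytopes circumscribed about a ball, in any dimension $d\ge2$. For \emph{every} $n$, such a market has an exact, strict, pure equilibrium once $\lambda$ is large enough, and these equilibria approach densest ball packings (Theorem~\ref{thm:main}). Existence extends to almost every convex polytope (Theorem~\ref{thm:generic}). In both cases, the market that the servers lose to the boundary and to each other is asymptotically at most twice the least possible (Theorem~\ref{thm:pos}).

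We then show that some assumption on the market is necessary. There is a convex body in $\R^4$ in which two servers have no pure equilibrium at any large rate (Theorem~\ref{thm:none}). Consequently, the rate needed to stabilize a polytope cannot be bounded in terms of $n$, $d$, the inradius and the diameter (Corollary~\ref{cor:nonuniform}). We do not determine this rate, and we do not settle the disk or the exceptional polytopes.

\paragraph{Related Work.}
Faults were introduced into the Hotelling game by Avin et al.~\cite{ACLP}. The works closest to ours are~\cite{CP} and its sequel on random tolerance intervals~\cite{CP2}. All three concern a segment. Without faults, equilibria are known for sufficiently many players on networks~\cite{FS} and for finitely supported client distributions~\cite{FHMT}, and for lattice arrangements in the infinite plane~\cite{OA}.

The limited attraction model of Feldman, Fiat and Obraztsova~\cite{FFO} has pure equilibria in every dimension, as shown by Shen and Wang~\cite{SW} and by Ben-Porat and Tennenholtz~\cite{BT}. There a client splits its demand equally among all servers in range, which yields an exact potential~\cite{MS}. We keep Hotelling's rule that the nearest available server wins, and then only an approximate potential is available. In general this gives only approximate equilibria~\cite{COP}. Theorem~\ref{thm:none} shows that the distinction matters for our game.

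We borrow several ideas from geometry. It is standard that minimizers of steep repulsive energies approach best packings~\cite{BHS}. Lemma~\ref{lem:rigid} adapts Danzer's argument that a first-order motion of a packing is a true motion, as developed by Connelly~\cite{Con}. Lemma~\ref{lem:global} recovers a position from the force it exerts, in the spirit of the twist condition of optimal transport.

\section{The Model}

\paragraph{The Game.}
The market is a convex body $K\subset\R^d$, $d\ge2$, with clients spread over it at unit density. Each server $i\in N=\{1,\ldots,n\}$ selects a point $x_i\in K$, giving a profile $\X\in K^n$. We consider two ways of deciding whether server $i$ is \emph{accessible} from a point $y\in\R^d$.
\begin{itemize}
\item \emph{Hyperplane faults.} The faults are a stationary isotropic Poisson process of hyperplanes, with $\lambda$ expected crossings per unit length (see Appendix~\ref{sec:poisson}). Server $i$ is accessible if no fault meets the segment $[y,x_i]$.
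\item \emph{Random radii.} The servers have independent exponential radii of mean $1/\lambda$. Server $i$ is accessible if $|y-x_i|$ is at most its radius.
\end{itemize}
A client buys from the nearest accessible server, if there is one, and ties are split equally. The payoff $u_i(\X)$ is the expected volume of the clients of $i$. We write $\FPH(K,n,\lambda)$ for either game, and every statement below applies to both. Equilibria are always pure. An equilibrium is \emph{strict} if every unilateral move strictly lowers the payoff of the mover.

\paragraph{Efficiency of Equilibria.}
A lone server in an unbounded market would earn $U=\int_{\R^d}e^{-\lambda|y|}\,dy$. The \emph{loss} of server $i$ is $\ell_i=U-u_i$, and the total loss is $L=\sum_i\ell_i$. The expected volume of disconnected clients is $\mathrm{vol}(K)-nU+L(\X)$, so $L$ is the part of this volume that depends on the locations. The \emph{price of stability} $\PoS(K,n,\lambda)$ is the infimum of $L$ over equilibria, divided by its infimum over all profiles.

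\section{Main Results}

\paragraph{Packing Profiles.}
Let $h(z)$ be the distance from $z\in K$ to the boundary of $K$. Define the \emph{clearance} of a server, the clearance of a profile, and the best clearance by
\[
\rho_i(\X)=\min\Big\{h(x_i),\ \min_{j\ne i}|x_i-x_j|\Big\},\qquad
\rho(\X)=\min_i\rho_i(\X),\qquad D=\max_{\X\in K^n}\rho(\X).
\]
A \emph{packing profile} is a profile of clearance $D$. On a segment, it is the evenly spaced profile that the equilibria of~\cite{CP} approach as $\lambda\to\infty$.

A convex polytope is \emph{circumscribed} if some ball inside it touches all its facets. Cubes, simplices and regular polygons are examples. Suppose this ball has center $0$ and radius $R$. Then $\rho(\X)\ge r$ says exactly that the balls of diameter $r$ centered at the $x_i$ form a packing in $(1-\frac r{2R})K$. Up to scale, the packing profiles of such a polytope are therefore the densest packings of $n$ equal balls in it.

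\paragraph{Existence of Nash Equilibria.}
We say that \emph{faults stabilize $(K,n)$} if there is a $\lambda_0$ such that $\FPH(K,n,\lambda)$ has a strict equilibrium $\X^{n,\lambda}$ for every $\lambda\ge\lambda_0$, and these can be chosen so that all their limit points as $\lambda\to\infty$ are packing profiles.

\begin{theorem}\label{thm:main}
Let $K\subset\R^d$, $d\ge2$, be a circumscribed polytope. Then faults stabilize $(K,n)$ for every $n\ge1$.
\end{theorem}

We write a general polytope as
\begin{equation}\label{eq:K}
K=\{y:\ \nu_a\cdot y\le\beta_a,\ a=1,\ldots,m\},
\end{equation}
with distinct unit vectors $\nu_a$. Let $K_t$ be the polytope obtained by adding $t$ to every $\beta_a$.

\begin{theorem}\label{thm:generic}
Let $d\ge2$.
\begin{enumerate}
\item[(1)] For Lebesgue almost every choice of $(\nu_a,\beta_a)_{a\le m}$ for which \eqref{eq:K} is a convex body, faults stabilize $(K,n)$ for every $n$.
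\item[(2)] For every convex polytope $K$ and all but countably many $t\ge0$, faults stabilize $(K_t,n)$ for all sufficiently large $n$. If $K$ has a unique largest inscribed ball, they do so for every $n$.
\end{enumerate}
\end{theorem}

\paragraph{Markets that Faults Do Not Stabilize.}
The next result shows that convexity alone is not enough.

\begin{theorem}\label{thm:none}
There is a convex body $K\subset\R^4$ such that, for all sufficiently large $\lambda$, the game $\FPH(K,2,\lambda)$ has no equilibrium.
\end{theorem}

\begin{corollary}\label{cor:nonuniform}
Every Hausdorff neighborhood of this body contains polytopes $P$ for which faults stabilize $(P,2)$, but the required rate $\lambda_0$ is arbitrarily large.
\end{corollary}

\section{Overview of the Analysis}
We outline the argument here. Complete proofs are in Appendix~\ref{sec:analysis}.

\paragraph{Payoff Functions.}
The loss of server $i$ is roughly $e^{-\lambda\rho_i}$. Inclusion-exclusion splits it into a boundary term, symmetric pair terms and a remainder. The first two define a potential $\Phi$. Each term of the remainder requires three separated points to be connected, and a triangle avoids all faults with probability $e^{-\lambda\cdot\text{perimeter}/2}$. Near a packing profile, the remainder is therefore at most about $e^{-\lambda(\rho_i+D/2)}$.

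\paragraph{Local Optimization.}
We start from a global minimizer of $\Phi$. Some servers may sit in roomy holes of the packing, so the losses live on several exponential scales. In a polytope, the servers of each scale turn out to be rigidly held. This makes $\Phi$ strongly convex near its minimizer in a weighted norm, and Brouwer's theorem gives a nearby profile at which the true first-order conditions hold.

One complication is that a wall repels a server more weakly than a competitor at the same distance, by a factor of order $\lambda$. In effect, the walls recede by $(\ln\lambda)/\lambda$. Our assumptions on $K$ ensure that the servers can follow them without breaking any contact.

\paragraph{Global Stability.}
A server may still have a distant location of the same clearance. If that location were as good as its present one, both profiles would nearly minimize $\Phi$. The forces on a nearest competitor would then nearly balance in both. This is impossible, because the force exerted by a server determines its position. The argument overcomes the remainder provided that $\rho_i<3D/2$. This inequality always holds, since a hole of radius $3D/2$ has room for two servers.

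\paragraph{Nonexistence.}
If $K$ is invariant under a continuous family of rotations, then $\Phi$ does not resist rotating the whole profile. We design $K$ so that the remainder pushes both servers the same way around, at every profile that could be an equilibrium.

\section{Efficiency of Equilibria}
The equilibria we construct are nearly optimal for the clients.

\begin{theorem}\label{thm:pos}
For every pair $(K,n)$ covered by Theorem~\ref{thm:main} or Theorem~\ref{thm:generic},
\[\limsup_{\lambda\to\infty}\PoS(K,n,\lambda)\le2 .\]
\end{theorem}

The factor $2$ arises because two nearby servers each lose clients, while a moving server considers only its own loss. Since $L(\X)$ is roughly $e^{-\lambda\rho(\X)}$, any fixed profile that is not a packing profile is worse than the optimum by a factor exponential in $\lambda$.

\section{Discussion}
Frequent faults restore equilibrium to location competition in every dimension and for any number of players, in squares, cubes and almost all polytopes. The proof relies on the rigidity of packings, and the conclusion can fail when the servers are able to move together.

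Three questions remain. First, do faults stabilize every polytope? We know of no exception. Second, what happens in the disk? It has the rotational symmetry used in Theorem~\ref{thm:none}, but it also has reflections. Third, how does $\lambda_0$ grow with $n$ in the unit cube? Our proof gives no explicit bound, while the result of~\cite{CP} suggests the order $n^{1/d}$.

\clearpage
\centerline{\LARGE\bf Appendix}
\appendix

\section{The Poisson Hyperplane Process}\label{sec:poisson}
The following facts are standard~\cite{ScW}. Normalize the motion-invariant measure on hyperplanes so that those meeting a unit segment have measure $1$. The faults are the Poisson process whose intensity is $\lambda$ times this measure. The hyperplanes meeting the convex hull of a finite set $S$ have measure
\begin{equation}\label{eq:width}
w(S)=c_d\int_{S^{d-1}}\max_{p\in S}\,\theta\cdot p\ d\theta ,
\end{equation}
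so no fault meets this hull with probability $e^{-\lambda w(S)}$. The function $w$ is monotone in $S$. For two points it equals their distance. For three points it equals half the perimeter, since almost every hyperplane meeting a triangle meets exactly two sides.

Thus all servers of a nonempty set $J$ are accessible from $y$ with probability $e^{-\lambda\psi_J(y)}$, where
\[
\psi_J(y)=w\big(\{y\}\cup\{x_j:j\in J\}\big)\quad\text{(faults)},\qquad
\psi_J(y)=\sum_{j\in J}|y-x_j|\quad\text{(radii)}.
\]
The second expression is at least the first, by the union bound.

\section{Analysis}\label{sec:analysis}
Throughout, $\lambda$ is large. The letters $c,C,\gamma$ denote positive constants independent of $\lambda$, which may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. We write $\nabla_i$ for the gradient with respect to $x_i$.

\subsection{Calculating Payoffs}
For $z\in K$ and $r\ge 0$, define
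\[
B(z)=\int_{\R^d\setminus K}e^{-\lambda|y-z|}dy,\qquad
\cH(r)=\int_{y_1>r}e^{-\lambda|y|}dy,\qquad
\cM(r)=\frac12\int_{\R^d}e^{-\lambda\psi_{\{i,j\}}(y)}dy,
\]
where $|x_i-x_j|=r$ in the last integral. Set
\[
\Phi(\X)=\sum_iB(x_i)+\sum_{i<j}\cM(|x_i-x_j|),\qquad
\Phi_i(\X)=B(x_i)+\sum_{j\ne i}\cM(|x_i-x_j|),
\]
and define the \emph{remainder} $T_i=\Phi_i-\ell_i$. The potential $\Phi$ is continuous on $K^n$, and $\Phi-\Phi_i$ does not depend on $x_i$.

\begin{lemma}\label{lem:size}
For every convex body $K$ and every profile,
\[
c\lambda^{-d}e^{-\lambda\rho_i(\X)}\le\max\Big\{B(x_i),\max_{j\ne i}\cM(|x_i-x_j|)\Big\}\le\ell_i(\X)\le\Phi_i(\X)\le Ce^{-\lambda\rho_i(\X)} .
\]
The constants depend only on $d$, $n$ and an upper bound on the diameter of $K$.
\end{lemma}
\begin{proof}
The loss $\ell_i$ is the expected volume of the points of $\R^d$ from which $i$ is accessible but which do not buy from $i$. Those outside $K$ have expected volume $B(x_i)$. Those that can also access $j$ and are closer to $j$ have expected volume $\cM(|x_i-x_j|)$, by reflection in the bisector. This proves the two middle inequalities. They persist under colocation, because sharing a client with $k\ge1$ others loses a fraction of it between $1/2$ and $k/2$.

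For the first inequality, integrate over a ball of radius $1/\lambda$. For $B$, place it just beyond the nearest supporting hyperplane, and for $\cM$, center it at $x_i$. For the last inequality, each exponent $\psi$ in $\Phi_i$ is at least $\rho_i(\X)$ and at least $|y-x_i|$. Hence $e^{-\lambda\psi}\le e^{-(\lambda-1)\rho_i(\X)}e^{-|y-x_i|}$.
\end{proof}

Suppose the servers are at distinct points. Let $\Pi_j=\{y:|y-x_j|<|y-x_i|\}$. Inclusion-exclusion over the accessible servers that are closer than $i$ gives
\begin{equation}\label{eq:T}
T_i=\sum_{j\ne i}\int_{\Pi_j\setminus K}e^{-\lambda\psi_{\{i,j\}}}dy
\ +\sum_{J\subseteq N\setminus\{i\},\,|J|\ge2}(-1)^{|J|}\int_{K\cap\bigcap_{j\in J}\Pi_j}e^{-\lambda\psi_{J\cup\{i\}}}dy .
\end{equation}

From here until Section~\ref{sec:none}, $K$ is the polytope \eqref{eq:K}. Put $h_a(z)=\beta_a-\nu_a\cdot z$, so that $h=\min_ah_a$.

\begin{lemma}\label{lem:asym}
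For $k=0,1,2$, uniformly for $r$ in a compact subset of $(0,\infty)$,
\[
(-1)^k\cM^{(k)}(r)\asymp\lambda^{k-(d-1)/2}e^{-\lambda r},\qquad
(-1)^k\cH^{(k)}(r)\asymp\lambda^{k-(d+1)/2}e^{-\lambda r}.
\]
Moreover, $B(z)=\sum_a\cH(h_a(z))+B_0(z)$, where $B_0$ and its first two derivatives are $O(\lambda^2e^{-\lambda(1+c)h(z)})$ as long as $h(z)$ is bounded away from $0$.
\end{lemma}
\begin{proof}
By scaling, each of $\cM$ and $\cH$ is a constant multiple of $r^dG(\lambda r)$, where $G(s)=\int e^{-s\varphi(y)}dy$ and $\inf\varphi=1$. For $\cM$, the set $\{\varphi\le1+\delta\}$ is an ellipsoid whose foci are at distance $1$. For $\cH$ it is a spherical cap. For $\delta\le1$ its volume is of order $\delta^p$, with $p=(d-1)/2$ and $p=(d+1)/2$ respectively. For $\delta\ge1$ its volume is $O(\delta^d)$. Hence $(-1)^kG^{(k)}(s)=\int\varphi^ke^{-s\varphi}\asymp s^{-p}e^{-s}$ for large $s$. In the $k$th derivative of $r^dG(\lambda r)$, the term $r^d\lambda^kG^{(k)}(\lambda r)$ dominates.

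The term $B_0$ is the integral of $e^{-\lambda|y-z|}$ against a fixed bounded function, supported on the points that violate at least two inequalities of \eqref{eq:K}. Such a point satisfies $(\nu_a+\nu_{a'})\cdot(y-z)\ge2h(z)$ for some $a\ne a'$. Since $|\nu_a+\nu_{a'}|<2$, we get $|y-z|\ge(1+c)h(z)$. Differentiating under the integral gives the bound.
\end{proof}

\begin{lemma}\label{lem:rem}
Fix $\delta>0$. On the profiles with $\rho(\X)>\delta$, the functions $T_i$ and $\nabla_iT_i$ are continuous, $\nabla_iT_i$ is locally Lipschitz in $x_i$, and
\[
|T_i|+|\nabla_iT_i|+|\nabla_i^2T_i|\le C\lambda^2e^{-\lambda(\rho_i(\X)+\rho(\X)/2)} .
\]
The bound on the second derivative holds for almost every $x_i$, for any fixed positions of the other servers.
\end{lemma}
\begin{proof}
Write $z=x_i$ and $\tau=\rho_i(\X)+\rho(\X)/2$. Every exponent $\psi$ in \eqref{eq:T} is at least $\tau$ on its domain. To see this, use the triangle $x_i,x_j,y$ in the first sum, and a triangle $x_i,x_j,x_{j'}$ in the second. Also $\psi\ge|y-z|$, so
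\begin{equation}\label{eq:dom}
e^{-\lambda\psi}\le Ce^{-\lambda\tau}e^{-|y|}.
\end{equation}
The function $\psi$ is Lipschitz in $(y,z)$, and $|\nabla_z^2\psi|\le C(1+|y-z|^{-1})$ in the weak sense. This is clear for radii. For faults, \eqref{eq:width} shows that $\nabla_z\psi$ is $c_d$ times the integral of $\theta$ over the intersection of the hemispheres $\{\theta\cdot(z-p)>0\}$, where $p$ runs over the other points. As $z$ moves at unit speed, such a hemisphere turns at speed at most $1/|z-p|$. Note that $|y-z|^{-1}$ is locally integrable in $y$, since $d\ge2$.

It remains to handle the moving domains. Partition $\R^d\setminus K$ according to the first violated inequality. Then $T_i$ is a finite signed sum of integrals
\[
\int e^{-\lambda\psi}\prod_k\mathbf 1[s_k(y,z)>0]\,dy,
\]
where each $s_k=n_k\cdot y-\alpha_k$ is the signed distance from a wall $\{h_a=0\}$ or from a bisector $\partial\Pi_j$. The unit vector $n_k$ and the number $\alpha_k$ have bounded derivatives in $z$.

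These hyperplanes are pairwise distinct: the $x_j$ are distinct, and bisectors meet the interior of $K$ while walls do not. By compactness, $|n_k\pm n_l|+|\alpha_k\pm\alpha_l|\ge c$ for $k\ne l$ and either common choice of sign. So if $|s_k|,|s_l|\le c/4$ at a point with $|y|\le R$, where $R\ge1$, then $|n_k\pm n_l|\ge c/(4R)$.

Replace each indicator by $\chi(s_k)$, where $\chi$ increases smoothly from $0$ to $1$ on $[0,\varepsilon]$ and $\chi'\le 2/\varepsilon$. By the preceding paragraph, uniformly in small $\varepsilon$,
\begin{equation}\label{eq:slab}
\int_{|y|\le R}\chi'(s_k)\,dy\le CR^{d-1},\qquad
\int_{|y|\le R}\chi'(s_k)\chi'(s_l)\,dy\le CR^{d-1}\quad(k\ne l).
\end{equation}
Differentiate the smoothed integral at most twice in $z$. Whenever $\chi''(s_k)=n_k\cdot\nabla_y[\chi'(s_k)]$ appears, integrate by parts in $y$. Each resulting integrand is supported in the original domain. It is bounded by $C\lambda^2(1+|y|)^2e^{-\lambda\psi}$ times one of
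\[
1+|y-z|^{-1},\qquad \chi'(s_k),\qquad \chi'(s_k)\chi'(s_l)\quad (k\ne l).
\]
By \eqref{eq:dom} and \eqref{eq:slab}, its integral is $O(\lambda^2e^{-\lambda\tau})$, uniformly in $\varepsilon$. Letting $\varepsilon\to0$ proves the bounds and the Lipschitz property.

Finally, $T_i$ is continuous in $\X$ by dominated convergence. By the second derivative bound, its difference quotients in $x_i$ converge locally uniformly in $\X$. Hence $\nabla_iT_i$ is continuous too.
\end{proof}

\subsection{Admissible Polytopes}
A \emph{constraint} $e$ is either a pair of servers $\{i,j\}$, or a server together with a wall, $(i,a)$. Its length $g_e$, its weight $\omega_e$ and its type $\sigma_e$ are
\[
\begin{array}{llll}
g_e=|x_i-x_j|, & \omega_e=\cM(g_e), & \sigma_e=0 & \text{for a pair},\\[2pt]
g_e=h_a(x_i), & \omega_e=\cH(g_e), & \sigma_e=1 & \text{for a wall}.
\end{array}
\]
Thus $\Phi=\sum_e\omega_e+\sum_iB_0(x_i)$. We call $(K,n)$ \emph{admissible} if two conditions hold.
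\begin{description}
\item[(A1)] Either $h$ has a unique maximizer, or $\max h\ge3D/2$.
\item[(A2)] For every profile $\X$ with $\rho(\X)>0$ there is a $\bm\zeta\in(\R^d)^n$ such that $g_e(\X)=g_{e'}(\X)$ implies
$\nabla g_e(\X)\cdot\bm\zeta+\sigma_e=\nabla g_{e'}(\X)\cdot\bm\zeta+\sigma_{e'}$.
\end{description}
Condition (A2) says that when the walls recede at unit speed, the servers can move so that equal lengths stay equal to first order.

\begin{lemma}\label{lem:adm}
Theorems~\ref{thm:main} and~\ref{thm:generic} hold with ``the pair is admissible'' in place of ``faults stabilize the pair''.
\end{lemma}
\begin{proof}
Let $K$ be circumscribed about a ball of center $0$ and radius $R$, and describe it by its facets, so that all $\beta_a=R$. Since $K$ is bounded, $0$ is the only maximizer of $h$. For $\bm\zeta=\X/R$ we have $\nabla g_e\cdot\bm\zeta+\sigma_e=g_e/R$ for both types of constraint. This gives (A2).

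For a general $K$ we use two facts from~\cite{BCR}. A semialgebraic set is a finite union of smooth semialgebraic manifolds. A smooth semialgebraic real function on such a manifold has finitely many critical values.

Fix $n$. In $K_t$ the length of $e$ is $g_e+t\sigma_e$. For each partition of the constraints, consider the pairs $(t,\X)$ for which all these lengths are positive and the partition is precisely the partition by length. This set is semialgebraic. Decompose it into manifolds, and discard the critical values of the coordinate $t$ on each. Only finitely many values are discarded in total. For any other $t$, each $(t,\X)$ has a tangent vector $(1,\bm\zeta)$ to its manifold. Differentiating the equalities of lengths along this vector gives (A2) for $K_t$. Taking the union over $n$ leaves countably many exceptional $t$.

The maximizers of $h$ do not depend on $t$, and $D\to0$ as $n\to\infty$. This gives (A1) as required in Theorem~\ref{thm:generic}(2).

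For part (1), the parameters for which (A2) fails for a given $n$ form a semialgebraic set. We have shown that it meets each line $t\mapsto(\nu_a,\beta_a+t)_a$ in finitely many points, so it is null. Next suppose $h$ is maximal along a segment. At its midpoint, the normals $\nu_a$ with $h_a=h$ are orthogonal to the segment and have $0$ in their convex hull. By Carath\'eodory's theorem, some set of at most $d$ normals is linearly dependent. This also happens only on a null set.
\end{proof}

\subsection{Properties of the Potential Minimizers}
Fix an admissible pair $(K,n)$ and any sequence $\lambda\to\infty$. Let $\Xl$ minimize $\Phi$ over $K^n$, and pass to a subsequence along which $\Xl\to\Xs$. By Lemma~\ref{lem:size}, $\rho(\Xs)=D$ and $\min\Phi=e^{-\lambda(D+o(1))}$. In particular $\nabla\Phi(\Xl)=0$. Write $\rho_i^*=\rho_i(\Xs)$.

\begin{lemma}\label{lem:hole}
For every server $i$, $D\le\rho_i^*<3D/2$.
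\end{lemma}
\begin{proof}
Suppose $\rho_i^*\ge3D/2$, and take $j$ with $\rho_j^*=D$. Since $d\ge2$, there is a unit vector $u$ parallel to no $\nu_a$ and to no $x_k^*-x_i^*$ with $k\neq i$. The two points $x_i^*\pm\frac D2u$ are then at distance greater than $D$ from all walls and from all $x_k^*$ with $k\ne i$. The same holds for $x_i^*\pm su$ for some $s>D/2$.

Starting from $\Xl$, move $i$ and $j$ to these two points. By Lemma~\ref{lem:size}, this removes terms of total size at least $e^{-\lambda(D+o(1))}$ from $\Phi$, and adds only $O(e^{-\lambda(D+\gamma)})$. This contradicts minimality.
\end{proof}

Let $D=r_1<r_2<\cdots$ be the distinct values of the $\rho_i^*$, and call $N_k=\{i:\rho_i^*=r_k\}$ the $k$th \emph{level}. Let $E_k$ be the set of constraints that involve a server of $N_k$ and satisfy $g_e(\Xs)=r_k$. Such constraints involve only servers of level at most $k$. By Lemma~\ref{lem:asym}, there are $\gamma>0$ and a ball $\Omega$ around $\Xs$ with the following property.
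\begin{quote}
$(*)$ In $\Omega$, every term of $\Phi$ that involves a server of $N_k$, other than the $\omega_e$ with $e\in E_k$, is $O(e^{-\lambda(r_k+\gamma)})$. So are its first two derivatives.
\end{quote}

A \emph{flex} of level $k$ is a vector $\V\in(\R^d)^n$, supported on $N_k$, with $\nabla g_e(\Xs)\cdot\V\ge0$ for all $e\in E_k$.

\begin{lemma}\label{lem:rigid}
Every flex is zero.
\end{lemma}
\begin{proof}
Say that $\V$ \emph{preserves} the constraint $\{i,j\}$ if $v_i=v_j$, and the constraint $(i,a)$ if $\nu_a\cdot v_i=0$. Adding a multiple of $\V$ to any profile leaves the length of a preserved constraint unchanged.

We first show that a flex $\V$ of level $k$ preserves all of $E_k$. If it does not preserve $e\in E_k$, then $g_e(\Xs+s\V)>r_k$ for all $s>0$. This is clear for a wall. For a pair, the squared length grows by at least $s^2|v_i-v_j|^2$. Fix a small $s>0$. If some $e\in E_k$ is not preserved, then $(*)$ gives
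\[
\Phi(\Xl+s\V)-\Phi(\Xl)\le-e^{-\lambda(r_k+o(1))}+O(e^{-\lambda(r_k+\gamma)})<0,
\]
which is impossible.

Now suppose $\V\ne0$. Join two servers of $N_k$ if they form a constraint in $E_k$. Then $\V$ equals some constant $u\ne0$ on a connected component $S$. No constraint of $E_k$ joins $S$ to a lower level, and every wall constraint of $E_k$ at $S$ has $\nu_a\cdot u=0$.

Put $v_i'=(u\cdot x_i^*)u$ for $i\in S$, and $v_i'=0$ elsewhere. This is a flex, since
\[(x_i^*-x_j^*)\cdot(v_i'-v_j')=\big(u\cdot(x_i^*-x_j^*)\big)^2\qquad(i,j\in S).\]
So it preserves $E_k$, which means that all edges of $S$ are orthogonal to $u$. But then moving a single server $i\in S$ with velocity $u$ is a flex, and must preserve $E_k$ as well. Hence all constraints of $E_k$ at $i$ are wall constraints, and $h(x_i^*)=\rho_i^*$.

If $x_i^*$ did not maximize $h$, moving it toward a maximizer would be a flex that lengthens these constraints. So $x_i^*$ maximizes $h$, and so does $x_i^*+su$ for small $s$. By Lemma~\ref{lem:hole}, $\max h<3D/2$. This contradicts (A1).
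\end{proof}

By compactness of the unit sphere, after shrinking $\Omega$ we obtain a quantitative form of the lemma. For every $\V$ supported on $N_k$ there is an $e\in E_k$ such that
\begin{equation}\label{eq:rigid}
\nabla g_e(\X)\cdot\V\le-c|\V|\qquad\text{for all }\X\in\Omega .
\end{equation}

Next, take $\bm\zeta$ from (A2) at $\Xs$, and let $b_k$ be the common value of $\nabla g_e(\Xs)\cdot\bm\zeta+\sigma_e$ on $E_k$. Define
\[
\Lambda_k=\lambda^{-(d-1)/2-b_k}\,e^{-\lambda r_k}.
\]
The ratio $\Lambda_{k+1}/\Lambda_k$ is exponentially small. Write $\V_k$ and $\V_{<k}$ for the restrictions of $\V$ to level $k$ and to the lower levels.

\begin{lemma}\label{lem:convex}
Fix $A>0$. Uniformly for $|\X-\Xl|\le A/\lambda$, we have $\omega_e(\X)\asymp\Lambda_k$ for all $e\in E_k$, and
\[
\nabla^2\Phi(\X)(\V,\V)\ge c\lambda^2\sum_k\Lambda_k|\V_k|^2\qquad\text{for all }\V.
\]
\end{lemma}
\begin{proof}
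Let $\eta=(\ln\lambda)/\lambda$ and $\Xb=\Xs+\eta\bm\zeta$. By Lemma~\ref{lem:asym}, $\omega_e\asymp\lambda^{-(d-1)/2}e^{-\lambda(g_e+\eta\sigma_e)}$. For $e\in E_k$ we have $g_e(\Xb)+\eta\sigma_e=r_k+\eta b_k+O(\eta^2)$. Since $\lambda\eta^2\to0$,
\begin{equation}\label{eq:weights}
\omega_e(\X)\asymp\Lambda_k\,e^{-\lambda(g_e(\X)-g_e(\Xb))}\qquad(e\in E_k,\ \X\in\Omega).
\end{equation}

We claim that $\Xl-\Xb=O(1/\lambda)$. Assume this on the levels below $k$. Let $\V=(\Xl-\Xb)_k$ and $\X'=\Xl-\V$. By \eqref{eq:weights}, $\omega_e(\X')\asymp\Lambda_k$ on $E_k$. Since $\Phi(\Xl)\le\Phi(\X')$, property $(*)$ gives $\sum_{e\in E_k}\omega_e(\Xl)\le C\Lambda_k$. On the other hand, \eqref{eq:rigid} and \eqref{eq:weights} give an $e\in E_k$ with $\omega_e(\Xl)\ge c\Lambda_ke^{c\lambda|\V|}$. Thus $|\V|=O(1/\lambda)$, and the claim follows by induction. Together with \eqref{eq:weights}, it proves the first assertion.

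For $e\in E_k$ and arbitrary $\V$, Lemma~\ref{lem:asym} now yields
\[
\nabla^2\omega_e(\V,\V)\ge\Lambda_k\Big(c\lambda^2(\nabla g_e\cdot\V)^2-C\lambda\big(|\V_k|^2+|\V_{<k}|^2\big)\Big).
\]
By \eqref{eq:rigid}, $\sum_{e\in E_k}(\nabla g_e\cdot\V)^2\ge c|\V_k|^2-C|\V_{<k}|^2$. So $E_k$ contributes at least $\lambda^2\Lambda_k(c|\V_k|^2-C|\V_{<k}|^2)$ to the Hessian. Any other term of $\Phi$ whose highest level is $k$ contributes $o(\Lambda_k)(|\V_k|^2+|\V_{<k}|^2)$, by $(*)$. Sum over $k$. The negative terms are absorbed because $\Lambda_k=o(\Lambda_l)$ for $l<k$.
\end{proof}

\subsection{Solving the First-Order Conditions}

\begin{lemma}\label{lem:local}
There are profiles $\Xh$ with $|\Xh-\Xl|=o(1/\lambda)$ such that $\nabla_i\ell_i(\Xh)=0$ for all $i$, and
\[\Phi(\Xh)-\min\Phi\le e^{-\lambda(2D-o(1))}.\]
\end{lemma}
\begin{proof}
Let $\|\V\|^2=\sum_ie^{-\lambda\rho_i^*}|v_i|^2$, and consider $\X=\Xl+\V$ with $\V$ in the ellipsoid $\|\V\|\le e^{-7\lambda D/8}$. By Lemma~\ref{lem:hole}, $|v_i|\le e^{-\lambda D/8}$, so Lemma~\ref{lem:convex} applies. Since $\nabla\Phi(\Xl)=0$, it gives
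\[
\nabla\Phi(\X)\cdot\V\ge e^{-o(\lambda)}\|\V\|^2 .
\]
By Lemma~\ref{lem:rem} and $\rho_i^*\ge D$,
\[
\sum_i|\nabla_iT_i(\X)\cdot v_i|\le\sum_ie^{-\lambda(\rho_i^*+D/2-o(1))}\,e^{\lambda\rho_i^*/2}\|\V\|\le e^{-\lambda(D-o(1))}\|\V\| .
\]
The field $G=(\nabla_i\ell_i)_i=\nabla\Phi-(\nabla_iT_i)_i$ is continuous, and these bounds show that $G\cdot\V>0$ on the boundary of the ellipsoid. On that boundary $G$ is therefore homotopic to the identity through nonvanishing fields. By Brouwer's theorem it has a zero $\Xh=\Xl+\V$ inside.

At this zero, the two displays give $\|\V\|\le e^{-\lambda(D-o(1))}$. By convexity,
\[
\Phi(\Xh)-\Phi(\Xl)\le\nabla\Phi(\Xh)\cdot\V=\sum_i\nabla_iT_i(\Xh)\cdot v_i\le e^{-\lambda(2D-o(1))}.\qedhere
\]
\end{proof}

\subsection{Existence of a Nash Equilibrium}

\begin{lemma}\label{lem:global}
For all large $\lambda$ in our sequence, $\Xh$ is a strict equilibrium.
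\end{lemma}
\begin{proof}
Suppose not. Along a further subsequence, a fixed server $i\in N_k$ has a location $z\ne\hat x_i$ such that $\X'=(z,\Xh_{-i})$ satisfies $\ell_i(\X')\le\ell_i(\Xh)$. We may assume that $z\to z^*$. Write $r=\rho_i^*$. By Lemma~\ref{lem:size}, $\rho_i(\X')\ge r-o(1)$, and hence $\rho(\X')\ge D-o(1)$.

\emph{Step 1: both profiles are nearly critical for $\Phi$.}
We have
\[\Phi(\X')-\Phi(\Xh)=\ell_i(\X')-\ell_i(\Xh)+T_i(\X')-T_i(\Xh).\]
By Lemmas~\ref{lem:rem} and~\ref{lem:local}, and since $r+D/2<2D$, both $\Phi(\Xh)$ and $\Phi(\X')$ exceed $\min\Phi$ by at most $e^{-\lambda(r+D/2-o(1))}$. Within distance $1/\lambda$ of either profile, Lemma~\ref{lem:asym} gives $|\nabla^2\Phi|\le e^{-\lambda(D-o(1))}$.

Take a step of length $s=e^{-\lambda(r/2-D/4)}$ against the gradient. The potential cannot drop below its minimum, so at both profiles
\[
|\nabla\Phi|\le s^{-1}e^{-\lambda(r+D/2-o(1))}+s\,e^{-\lambda(D-o(1))}=e^{-\lambda(r/2+3D/4-o(1))}.
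\]
Since $r<3D/2$ by Lemma~\ref{lem:hole}, there is a $\gamma>0$ with
\begin{equation}\label{eq:critical}
|\nabla\Phi(\Xh)|+|\nabla\Phi(\X')|\le e^{-\lambda(r+\gamma)} .
\end{equation}

\emph{Step 2: $z^*=x_i^*$.}
Suppose first that $|x_j^*-x_i^*|=r$ for some $j$. The only term of $\nabla_j\Phi$ that depends on $x_i$ comes from the pair $\{i,j\}$. So \eqref{eq:critical} gives
\[
\left|\cM'(|\hat x_j-z|)\frac{\hat x_j-z}{|\hat x_j-z|}-\cM'(|\hat x_j-\hat x_i|)\frac{\hat x_j-\hat x_i}{|\hat x_j-\hat x_i|}\right|\le e^{-\lambda(r+\gamma)} .
\]
The second vector has length $e^{-\lambda(r+o(1))}$. Hence the ratio of the two lengths tends to $1$, and the angle between the vectors tends to $0$. By Lemma~\ref{lem:asym}, the first fact gives $|x_j^*-z^*|=r$. The second then gives $z^*=x_i^*$.

If there is no such $j$, then all constraints of $E_k$ at $i$ are wall constraints, and $h(x_i^*)=r$. By \eqref{eq:rigid}, applied to motions of $i$ alone, $x_i^*$ is a strict local maximizer of the concave function $h$. It is thus the only point where $h\ge r$. As $h(z^*)\ge r$, we again have $z^*=x_i^*$.

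\emph{Step 3: $z=\hat x_i$.}
Both profiles now lie in $\Omega$. By \eqref{eq:rigid}, \eqref{eq:weights} and Lemma~\ref{lem:convex}, some $e\in E_k$ involving $i$ has $\omega_e(\X')\ge c\Lambda_ke^{c\lambda|z-\hat x_i|}$. By Lemma~\ref{lem:size} and $(*)$, however,
\[
\omega_e(\X')\le\ell_i(\X')\le\ell_i(\Xh)\le\Phi_i(\Xh)\le C\Lambda_k .
\]
Thus $|z-\hat x_i|<A/\lambda$ for a constant $A$. On the ball of radius $A/\lambda$ around $\hat x_i$, Lemmas~\ref{lem:convex} and~\ref{lem:rem} show that the Hessian of $\ell_i(\cdot,\Xh_{-i})$ is bounded below by $c\lambda^2\Lambda_k-e^{-\lambda(r+D/2-o(1))}>0$. Its critical point $\hat x_i$ is therefore its only minimizer on this ball. This contradicts the choice of $z$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:generic}]
By Lemma~\ref{lem:adm}, it suffices to treat an admissible pair. We have shown that every sequence $\lambda\to\infty$ has a subsequence with strict equilibria satisfying $\Phi=(1+o(1))\min\Phi$. Consider the infimum of $\Phi/\min\Phi$ over strict equilibria, taken to be $\infty$ if there are none. It follows that this infimum tends to $1$ as $\lambda\to\infty$. So for all large $\lambda$ we can choose strict equilibria with
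\begin{equation}\label{eq:nearmin}
\Phi(\X^{n,\lambda})=(1+o(1))\min\Phi .
\end{equation}
By Lemma~\ref{lem:size}, $\rho(\X^{n,\lambda})\to D$. Every limit point is thus a packing profile.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
We have $\Phi\le\sum_i\Phi_i\le2\Phi$, so \eqref{eq:nearmin} gives $L(\X^{n,\lambda})\le(2+o(1))\min\Phi$. Any profile $\X$ with $L(\X)\le L(\X^{n,\lambda})$ has $\rho(\X)\ge D-o(1)$, by Lemma~\ref{lem:size}. Lemma~\ref{lem:rem} then gives
\[L(\X)\ge\Phi(\X)-e^{-\lambda(3D/2-o(1))}\ge(1-o(1))\min\Phi.\qedhere\]
\end{proof}

\subsection{A Market with No Nash Equilibrium}\label{sec:none}
Identify $\R^4$ with $\mathbb C^2$, keeping the real inner product. Consider the rotations $S_\theta(p,q)=(e^{\ii\theta}p,e^{2\ii\theta}q)$ and their velocity field $\xi(p,q)=(\ii p,2\ii q)$. For small $\varepsilon>0$ and $|\alpha|\le1$, define the unit vectors
\[
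\nu(\alpha,\theta)=\Big(\varepsilon\alpha e^{\ii\theta},\ \sqrt{1-\varepsilon^2|\alpha|^2}\;e^{2\ii\theta}\Big).
\]
With $\alpha_0=e^{\ii\pi/4}/10$, our market is
\[
K=\big\{y:\ \nu(1,\theta)\cdot y\le1\ \text{ and }\ \nu(\alpha_0,\theta)\cdot y\le1-\varepsilon/10\ \text{ for all }\theta\big\}.
\]
It is convex and invariant under $S_\theta$, and $h(z)$ is the least slack of $z$ in these inequalities. For $z\ne0$, the function $\theta\mapsto\nu(\alpha_0,\theta)\cdot z$ is nonzero and has mean zero. Hence $K$ is bounded, and $0$ is the only maximizer of $h$, with $h(0)=1-\varepsilon/10$.

We use the degree two case of Fej\'er's inequality for nonnegative trigonometric polynomials.

\begin{claim}\label{clm:fejer}
Consider the pairs $(P,Q)\in\mathbb C^2$ with $\mathrm{Re}(\bar Pe^{\ii\theta}+\bar Qe^{2\ii\theta})\le1$ for all $\theta$. They satisfy $|Q|\le1$ and $|P|\le\sqrt2$. Those with $|P|=\sqrt2$ are exactly the pairs $S_\theta(\sqrt2,-\frac12)$.
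\end{claim}
\begin{proof}
Averaging over $\theta$ and $\theta+\pi$ bounds $Q$. After a rotation $P\ge0$, and averaging over $\theta=\pm\pi/4$ gives $P\le\sqrt2$. In case of equality, both angles are maximizers with value $1$, which forces $Q=-\frac12$. Conversely, $\sqrt2\cos\theta-\frac12\cos2\theta=1-(\cos\theta-1/\sqrt2)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
We show that every sufficiently small $\varepsilon$ works. Suppose there are equilibria along a sequence $\lambda\to\infty$, and pass to a subsequence converging to $(x_1,x_2)$. Write $x_i=(p_i,q_i)$ and $r=|x_1-x_2|$, and let $j$ denote the opponent of $i$.

\emph{Step 1: the limit points are mutually farthest.}
By Lemma~\ref{lem:size}, $x_i$ maximizes $\min\{h(z),|z-x_j|\}$ over $z\in K$. In particular $r>0$. We have $h(x_i)\le r$, since otherwise moving away from $x_j$ would increase the minimum. If $h(x_i)<r$, then $x_i$ is a local maximizer of $h$, so $x_i=0$. In that case $h(x_j)<r$ too, and $x_j=0$, which is impossible. Thus $h(x_1)=h(x_2)=r<h(0)$.

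Let $Z=\{z\in K:h(z)\ge r\}$. Then $x_i$ is a point of $Z$ farthest from $x_j$, because a farther point, moved slightly toward $0$, would have clearance above $r$. Since $Z$ is invariant under $S_\theta$ and $x_i\cdot\xi(x_i)=0$, we obtain
\begin{equation}\label{eq:orth}
x_1\cdot\xi(x_i)=x_2\cdot\xi(x_i)=0\qquad(i=1,2).
\end{equation}

\emph{Step 2: their positions.}
In Steps 2 and 3, asymptotic notation refers to $\varepsilon\to0$, uniformly over pairs with the properties found in Step 1. Put $\delta=1-r>\varepsilon/10$. The set $Z$ is defined by $\nu(1,\theta)\cdot y\le\delta$ and $\nu(\alpha_0,\theta)\cdot y\le\delta-\varepsilon/10$. So Claim~\ref{clm:fejer} applies to the points of $Z$, with $P=\varepsilon p/\delta$ and $Q=\sqrt{1-\varepsilon^2}\,q/\delta$.

Let $s$ be the maximum of $|p|$ on $Z$. By Step 1 and rotation invariance, $s+|p_j|\le r\le1$ for $j=1,2$. As $Z$ contains $(\delta/\varepsilon-1/10,\,0)$, we get $\delta=O(\varepsilon)$, and so $q=O(\varepsilon)$ on $Z$. Therefore $r\to1$ and
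\[s+|p_j|\le r\le|p_1-p_2|+O(\varepsilon)\le|p_1|+|p_2|+O(\varepsilon)\qquad(j=1,2).\]
Rotate the pair so that $p_1\ge0$. It follows that $s\to\frac12$, $p_1\to\frac12$ and $p_2\to-\frac12$.

The claim gives $\delta/\varepsilon\ge s/\sqrt2>1/3$. The point $y$ corresponding to $(P,Q)=(\sqrt2,-\frac12)$ satisfies the first family of inequalities of $Z$. It also satisfies the second, since $\nu(\alpha_0,\theta)\cdot y\le0.65\,\delta\le\delta-\varepsilon/10$. Hence $s=\sqrt2\,\delta/\varepsilon$. The equality case of the claim and compactness now give
\[q_i/\varepsilon\to-\kappa\quad(i=1,2),\qquad\text{where }\kappa=1/(4\sqrt2).\]
Put $\mu=(x_1+x_2)/2$ and $f=(x_1-x_2)/2$. For $\nu=\nu(\alpha,\theta)$, up to errors $o(\varepsilon)$,
\begin{equation}\label{eq:dots}
\begin{gathered}
\nu\cdot\mu=-\varepsilon\kappa\cos2\theta,\qquad
\nu\cdot f=\tfrac\varepsilon2\,\mathrm{Re}(\alpha e^{\ii\theta}),\\
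\nu\cdot\xi(x_i)=(-1)^{i-1}\tfrac\varepsilon2\,\mathrm{Im}(\alpha e^{\ii\theta})-2\varepsilon\kappa\sin2\theta .
\end{gathered}
\end{equation}

\emph{Step 3: where the remainder concentrates.}
Let $Y$ be the nonempty compact set of minimizers of $|y-x_1|+|y-x_2|$ outside the interior of $K$. We prove the following for small $\varepsilon$.
\begin{quote}
$(**)$ Every $y\in Y$ is strictly closer to one server $x_j$, and the other server satisfies $y\cdot\xi(x_i)>0$.
\end{quote}
The points of $Y$ are those at which the largest ellipsoid in $K$ with foci $x_1,x_2$ touches the boundary. If $b$ is its minor semi-axis, its support function at a unit vector $\nu$ is $\nu\cdot\mu+\sqrt{b^2+(\nu\cdot f)^2}$. By \eqref{eq:dots}, $b\to1$, and at each defining normal of $K$ the support function equals $b-\varepsilon\kappa\cos2\theta+o(\varepsilon)$.

Each $y\in Y$ lies on a defining hyperplane of $K$, which is tangent to the ellipsoid. This hyperplane has the least gap to the ellipsoid among all defining hyperplanes. Its normal $\nu$ must therefore have $\alpha=\alpha_0$ and $\theta=\pm\pi/2+o(1)$. The point of tangency is
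\[
y=\mu+\frac{b^2\nu+(\nu\cdot f)f}{\sqrt{b^2+(\nu\cdot f)^2}} .
\]
Thus $(y-\mu)\cdot f$ has the sign of $\nu\cdot f$. By \eqref{eq:orth}, $y\cdot\xi(x_i)$ has the sign of $\nu\cdot\xi(x_i)$.

If $\theta$ is near $\pi/2$, then $\alpha_0e^{\ii\theta}$ is near $e^{3\ii\pi/4}/10$. By \eqref{eq:dots}, $y$ is closer to $x_2$ and $y\cdot\xi(x_1)>0$. If $\theta$ is near $-\pi/2$, then $\alpha_0e^{\ii\theta}$ is near $e^{-\ii\pi/4}/10$. Now $y$ is closer to $x_1$ and $y\cdot\xi(x_2)>0$. This proves $(**)$.

\emph{Step 4: the contradiction.}
Fix such an $\varepsilon$, and return to the equilibria $\X'\to(x_1,x_2)$. Their locations are distinct and interior, so $\nabla_i\Phi=\nabla_iT_i$ there. Since $\Phi$ is invariant under rotating both servers by $S_\theta$,
\begin{equation}\label{eq:torque}
\nabla_1T_1(\X')\cdot\xi(x_1')+\nabla_2T_2(\X')\cdot\xi(x_2')=0 .
\end{equation}
By \eqref{eq:T}, $T_i=\int_{\Pi_j\setminus K}e^{-\lambda\psi}dy$, where $\psi=\psi_{\{1,2\}}$. The $i$th term of \eqref{eq:torque} is thus
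\[-\lambda\int_{\Pi_j\setminus K}\big(\nabla_i\psi\cdot\xi(x_i')\big)\,e^{-\lambda\psi}dy\]
plus an integral over the part of the bisector outside $K$, with integrand $O((1+|y|)e^{-\lambda\psi})$.

At the limit profile, $\psi$ is an increasing affine function of $|y-x_1|+|y-x_2|$ in both models. Let $\psi_0$ be its value on $Y$. By \eqref{eq:orth}, $-\nabla_i\psi\cdot\xi(x_i)$ is a positive multiple of $y\cdot\xi(x_i)$. By $(**)$, it is positive on $Y\cap\Pi_j$, and $Y$ avoids the bisector.

Both properties persist in a small fixed neighborhood of $Y$ when $\X'$ is near its limit. This neighborhood contributes at least $e^{-\lambda(\psi_0+o(1))}$ to the left side of \eqref{eq:torque}. The rest of the domain and the bisector contribute $O(e^{-\lambda(\psi_0+\gamma)})$. So the left side is positive for large $\lambda$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonuniform}]
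Let $K$ be the body of Theorem~\ref{thm:none}, with inradius $R$. In every convex body close to $K$, each of two servers can secure clearance $R/3$ against any location of the other. By Lemma~\ref{lem:size}, for large $\lambda$ all equilibria in all these bodies have clearance at least $R/4$.

Fix such a $\lambda$, large enough that $K$ has no equilibrium. Suppose that a sequence of convex bodies converging to $K$ had equilibria at this rate. Payoffs are jointly continuous in the body and the profile wherever the clearance is positive. A limit of these equilibria would therefore admit no improving move in $K$ to a location of positive clearance. By Lemma~\ref{lem:size}, a move to zero clearance is not improving either. The limit would be an equilibrium of $K$, which is impossible.

So no convex body sufficiently close to $K$ has an equilibrium at rate $\lambda$. The polytopes covered by Theorem~\ref{thm:generic}(1) are dense among convex bodies, and $\lambda$ can be taken arbitrarily large.
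\end{proof}

\end{document}
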